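# Maximal non-convexity of private and quantum capacity at fixed Schmidt number, and of classical environment-assisted capacity at fixed sender dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random mixture of two quantum channels can have a capacity above the average of their capacities. We ask how large the excess can be. Consider the private or quantum capacity, mixing weight $p$, and channels of any dimension whose Kraus operators have rank at most $d$. We show that the supremum of the excess lies between $\min\{p,1-p\}(\log d-3)$ and $\min\{p,1-p\}\log d$. For the classical capacity with a passive helper, a $d$-dimensional sender, and helper and receiver of unrestricted dimension, the supremum is the full $\log d$ for every $0<p<1$. We also compute exactly the environment-assisted capacity of the mixture studied by Elkouss and Strelchuk.

## I. Introduction

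Shannon's capacity is a convex function of the channel. A device that applies one of two classical channels at random supports at most the average of their rates, even if the receiver is told which one acted.

Quantum channels lose this property. Smith and Yard [1] mixed two channels of zero quantum capacity and obtained a positive rate for small mixing weights. Brandão, Oppenheim and Strelchuk [2] extended this to every weight. Elkouss and Strelchuk [3] then proved non-convexity of the private capacity and of the classical capacity assisted by a passive helper in the environment. These examples rest on superadditivity under parallel use [1,4–6]. For the private capacity, superadditive pairs in which both capacities vanish exactly were found recently [7,8].

These works establish that convexity fails. To our knowledge, the question of how badly it can fail has not been considered. For a capacity $\mathcal T$ and a mixture $\mathcal M_p=p\mathcal N_1+(1-p)\mathcal N_2$, define the *gap*

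$$\Delta_{\mathcal T}(p)=\mathcal T(\mathcal M_p)-p\,\mathcal T(\mathcal N_1)-(1-p)\,\mathcal T(\mathcal N_2).\tag{1}$$

In terms of the non-convexity functional $\mathcal G$ of [3], the gap is $p[\mathcal G_{p,\mathcal N_2}(\mathcal N_1)-\mathcal T(\mathcal N_1)]$.

The gap is unbounded over all channels, so a measure of size has to be fixed. For the private capacity $\mathcal P$ and the quantum capacity $\mathcal Q$ we use the *Schmidt number* [9]. This is the least $d$ for which the channel has Kraus operators that all have rank at most $d$. It does not charge for classical side information, such as the description of the random unitaries of the rocket channel used in [3]. For the environment-assisted capacity $\mathcal C_H$ we fix the dimension of the sender's input. Table I gives the answers for an even mixture.

| Capacity | Size constraint | Gap obtained in [3] | Supremum of the gap |
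|---|---|---|---|
| $\mathcal P,\ \mathcal Q$ | Schmidt number at most $d$ | $\frac1{16}\log d-O(1)$ | $\frac12\log d-O(1)$ |
| $\mathcal C_H$ | sender dimension $d$ | $\frac1{16}\log d$ | $\log d$ |

*Table I. The gap at $p=1/2$. Our $d$ corresponds to $d^2$ in [3]. The last column is proved here.*

The upper bound for $\mathcal P$ and $\mathcal Q$ follows from arguments of Winter and Yang [10] and of Wolf and Pérez-García [11]. The new part is to reach it. This requires two almost useless channels that are perfect together. It also requires that almost no channel use be wasted, although the sender never learns which channel acts. For the first requirement we modify the retro-correctable and rocket channels [12,6]. For the second we route the inputs by teleportation, in the manner of the garden-hose model [13].

The same tools give two interactions of arbitrarily small environment-assisted capacity whose mixture transmits the sender's whole alphabet. Finally, we find the exact capacity of the environment-assisted example of [3].

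## II. Communication tasks

All systems are finite dimensional and logarithms are in base two. A channel $\mathcal N^{A\to B}$ from Alice to Bob has an isometric extension with environment $E$. For ensembles of inputs labelled by $X$, put

$$\mathcal P^{(1)}(\mathcal N)=\max\,[I(X;B)-I(X;E)],\qquad \mathcal C^{(1)}(\mathcal N)=\max I(X;B).$$

Restricting the first maximum to ensembles of pure states gives the coherent information $\mathcal Q^{(1)}(\mathcal N)=\max\,[H(B)-H(E)]$. None of these quantities increases when the output is processed. The quantum, private and classical capacities are

$$\mathcal T(\mathcal N)=\lim_{n\to\infty}\tfrac1n\mathcal T^{(1)}(\mathcal N^{\otimes n})=\sup_n\tfrac1n\mathcal T^{(1)}(\mathcal N^{\otimes n}),$$

and $\mathcal Q\le\mathcal P\le\mathcal C$. The capacity $\mathcal Q$ is the optimal rate of entanglement transmission with vanishing error [14]. An $r$-dimensional erasure channel with erasure probability $\xi\le1/2$ has $\mathcal Q=(1-2\xi)\log r$ [15].

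The last task involves a helper [4]. An *interaction* is a channel $\mathcal N^{AA'\to B}$ in which Alice holds $A$ and the helper holds $A'$. The helper's state $\eta$ may be entangled across uses, but it is uncorrelated with Alice, Bob and the message. The capacity is

$$\mathcal C_H(\mathcal N)=\lim_{n\to\infty}\tfrac1n\mathcal C_H^{(n)}(\mathcal N),\qquad \mathcal C_H^{(n)}(\mathcal N)=\max_\eta\,\mathcal C^{(1)}\big(\mathcal N^{\otimes n}(\,\cdot\otimes\eta)\big),$$

and it is at most $\log|A|$.

A channel has Schmidt number at most $d$ if its input has dimension $d$, or if its output is a $d$-dimensional system together with classical data. Measurements have Schmidt number one. The Schmidt number is submultiplicative under tensor products.

We write $\Phi$ for the maximally entangled state and $W(u,v)=X^uZ^v$ for the Weyl operators. In dimension $d$, $Z|j\rangle=\omega^j|j\rangle$ with $\omega=e^{2\pi i/d}$. We call a channel *covariant* if the effect of any known product of Weyl operators on its input registers can be undone by a channel on its output.

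A *random unitary* is drawn, up to phase, from a finitely supported distribution that forms a unitary 2-design. Such distributions exist in every dimension by Carathéodory's theorem. We take them to be invariant under right multiplication by Weyl operators, which is arranged by multiplying by a uniformly random one. For a traceless unitary $O$ in dimension $c$,

$$\mathbb E\big[U^\dagger OU\otimes U^\dagger O^\dagger U\big]=\frac{c\,\mathbb F-\mathbb 1}{c^2-1},\tag{2}$$

where $\mathbb F$ is the swap. This operator has norm $1/(c-1)$.

## III. Private and quantum capacity

**Theorem 1.** *Let $\mathcal T\in\{\mathcal P,\mathcal Q\}$ and $d\ge2$.*

*(a) Any two channels of Schmidt number at most $d$ satisfy $\Delta_{\mathcal T}(p)\le\min\{p,1-p\}\log d$.*

*(b) For every $\varepsilon>0$ there are two channels, each of which outputs one $d$-dimensional system and classical data, such that $\mathcal P(\mathcal N_1)\le3$, $\mathcal P(\mathcal N_2)=0$ and*

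$$\mathcal Q(\mathcal M_p)\ge\min\{p,1-p\}\log d-\varepsilon\qquad\text{for all }p\in[0,1].$$

*Consequently, over pairs of Schmidt number at most $d$,*

$$\min\{p,1-p\}(\log d-3)\le\sup\Delta_{\mathcal T}(p)\le\min\{p,1-p\}\log d.\tag{3}$$

### The converse bound

If $\mathcal N$ has Schmidt number at most $d$, then for every channel $\mathcal N'$,

$$\mathcal T^{(1)}(\mathcal N\otimes\mathcal N')\le\log d+\mathcal T^{(1)}(\mathcal N').\tag{4}$$

This is a consequence of [10]. A direct proof is in the Supplemental Material.

Revealing the choice of channel to Bob can only increase $\mathcal T^{(1)}$. The flags then reach both Bob and the environment, and they are independent of the input. Hence, with $J$ binomial with parameters $n$ and $p$,

$$\mathcal T^{(1)}(\mathcal M_p^{\otimes n})\le\mathbb E\,\mathcal T^{(1)}\big(\mathcal N_1^{\otimes J}\otimes\mathcal N_2^{\otimes(n-J)}\big).$$

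Write $\tau_t=\mathcal T(\mathcal N_t)$. Applying (4) to either factor gives

$$\mathcal T^{(1)}(\mathcal M_p^{\otimes n})-np\tau_1-n(1-p)\tau_2\le\mathbb E\min\{J(\log d-\tau_1),\,(n-J)(\log d-\tau_2)\}.\tag{5}$$

Dividing by $n$ and moving the expectation inside the minimum, we get

$$\Delta_{\mathcal T}(p)\le\min\{p(\log d-\tau_1),\,(1-p)(\log d-\tau_2)\},\tag{6}$$

which proves (a).

For $n=2$, (5) limits the excess rate to $p(1-p)\log d$. So inputs entangled over two uses, as in [1–3], give at most half of the bound at $p=1/2$.

### Two channels that are perfect together

The *selector* $\mathcal S_{k,d}$ takes $k$ registers $G_1,\dots,G_k$ of dimension $d$. It picks $b$ uniformly and outputs $b$ and $G_b$. For $k=2$ it equals its complementary channel up to relabelling $b$, so $\mathcal P(\mathcal S_{2,d})=0$.

The *lock* $\mathcal L_d$ takes a data register $D$ and two control registers $C_1,C_2$, all of dimension $d$. It acts as follows.

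1. It draws independent random unitaries $V,U_1,U_2$ and a uniform key $\kappa\in\mathbb Z_d$.
2. It applies $U_b$ to $C_b$ and measures in the computational basis, with outcome $y_b$.
3. It applies $Z^\kappa V$ to $D$.
4. It outputs $D$, the three unitaries, and the two sums $\kappa+y_1$ and $\kappa+y_2$.

The Supplemental Material shows that for every $d\ge2$,

$$\mathcal P(\mathcal L_d)\le\mathcal C(\mathcal L_d)\le3.\tag{7}$$

Both channels are covariant. For the selector, Bob undoes the Weyl operator on $G_b$. For the lock, he absorbs the Weyl operators into the announced unitaries.

Together they transmit $D$ without error. Alice prepares $\Phi^{C_1G_1}\otimes\Phi^{C_2G_2}$. Whichever register $G_b$ arrives, Bob applies the complex conjugate $\bar U_b$ and measures it to obtain $y_b$. He then knows $\kappa$ and inverts $Z^\kappa V$. The second control is what makes this succeed every time. A rocket channel with a 50% erasure channel succeeds only half of the time.

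### Routing the inputs

In a mixture, Alice does not know which use will be a lock and which a selector. We let the channels deliver her inputs to the right places.

**Lemma.** *Let $\mathcal K_1,\mathcal K_2$ be covariant and let $n\ge1$. There are flagged channels*

$$\mathcal N_t=\mathcal K_t\otimes\mathcal X_t\otimes|t\rangle\langle t|,\qquad t=1,2,$$

*on a common input, where the $\mathcal X_t$ are measurements, with the following property. For any $m_1,m_2\le n$ there are an encoding, independent of the flags, and a decoding for $n$ uses. They implement $\mathcal K_1^{\otimes m_1}\otimes\mathcal K_2^{\otimes m_2}$ exactly whenever each flag $t$ occurs at least $m_t$ times.*

*Proof.* For each $t$, the common input contains registers $L^t_1,\dots,L^t_n$ and $R^t_1,\dots,R^t_n$, each a copy of the input of $\mathcal K_t$. Let $s$ be the type other than $t$. The channel $\mathcal N_t$ does the following:

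- It applies $\mathcal K_t$ to $L^t_1$.
- It Bell-measures the pairs $(L^t_{j+1},R^t_j)$ for $j<n$, and measures $R^t_n$ in the computational basis.
- It Bell-measures the pairs $(L^s_j,R^s_j)$ for $j\le n$.

All outcomes go to Bob.

Alice places her $m_t$ inputs for $\mathcal K_t$ in the registers $L^t_1,\dots,L^t_{m_t}$ of the first use. For $i<n$ she prepares $R^t_j$ of use $i$ and $L^t_j$ of use $i+1$ in the state $\Phi$. Every remaining register is set to $|0\rangle$.

The uses act on disjoint systems, so we may follow them in order. In each use before the last, a Bell measurement teleports the content of an $L$ register to the next use, and its outcome is uniform whatever that content is. A use with flag $t$ thus consumes the first input in the queue of type $t$ and advances the rest of that queue by one place. The other queue is passed on in the same order.

By induction, suppose that flag $t$ has occurred $h$ times before use $i$. Then for $h<l\le m_t$, the $l$-th input of type $t$ sits in $L^t_{l-h}$ of use $i$, up to Weyl operators determined by the earlier outcomes. All other $L$ registers of that use hold basis states.

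If each flag $t$ occurs at least $m_t$ times, the $l$-th input therefore enters $\mathcal K_t$ at the $l$-th occurrence of $t$. The measurements in the last use touch none of Alice's inputs. Bob knows all the Weyl operators, undoes them by covariance, and discards the other outputs. ∎

The added measurements do not increase the Schmidt number. By (4) with $d=1$, they also leave the capacities unchanged: $\mathcal T(\mathcal N_t)=\mathcal T(\mathcal K_t)$.

### The achievable rate

Put $p_1=p$, $p_2=1-p$ and $m_t=\max\{0,\lceil np_t-n^{2/3}\rceil\}$. By Chebyshev's inequality, the condition of the Lemma fails with probability at most $\frac14n^{-1/3}$. Bob sees a failure from the flags and declares an erasure.

Suppose that $\mathcal K_1\otimes\mathcal K_2$ transmits an $r$-dimensional system perfectly. Then $n$ uses of $\mathcal M_p$ simulate an erasure channel of dimension $r^{\min\{m_1,m_2\}}$. The erasure capacity formula gives

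$$\mathcal Q(\mathcal M_p)\ge\big(\min\{p,1-p\}-2n^{-1/3}\big)\log r\qquad\text{for all }p.\tag{8}$$

Taking $\mathcal K_1=\mathcal L_d$, $\mathcal K_2=\mathcal S_{2,d}$ and $n$ large proves (b). Giving the lock the smaller of the two weights yields the lower bound in (3). This completes the proof of Theorem 1.

The finer bound (6) is also tight to leading order. For fixed integers $0\le s_1,s_2\le s$, apply the Lemma to

$$\mathcal K_1=\mathcal L_d^{\otimes s_1}\otimes\mathrm{id}_d^{\otimes(s-s_1)},\qquad \mathcal K_2=\mathcal S_{2,d}^{\otimes s_2}\otimes\mathrm{id}_d^{\otimes(s-s_2)}.$$

These have Schmidt number at most $d^s$, and (4) gives $\tau_t=(s-s_t)\log d+O(1)$. Alice uses the identity channels directly and pairs as many locks with selectors as possible. The resulting gap is $\min\{ps_1,(1-p)s_2\}\log d-O(1)$, which matches (6) for Schmidt number $d^s$.

## IV. Classical environment-assisted capacity

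At fixed sender dimension, the gap of $\mathcal C_H$ can approach the trivial bound $\log|A|$.

**Theorem 2.** *Let $d\ge2$, $\varepsilon>0$ and $0<\delta\le1/2$. There are interactions $\mathcal N_1,\mathcal N_2$ with $|A|=d$, and with helper and receiver dimensions depending on $d,\varepsilon,\delta$, such that*

$$\mathcal C_H(\mathcal N_1)\le\varepsilon,\qquad\mathcal C_H(\mathcal N_2)\le\varepsilon,\qquad\mathcal C_H(\mathcal M_p)=\log d\quad\text{for all }p\in[\delta,1-\delta].$$

*Hence, over pairs with $|A|=d$, $\sup\Delta_{\mathcal C_H}(p)=\log d$ for every $0<p<1$.*

The idea is to mask Alice's symbol so that Bob can read it if the helper sends him entanglement. One interaction offers the helper a lock and the other a selector. Neither suffices alone.

### The interactions

The *mask* $\mathcal A$ measures Alice's input in the computational basis, with outcome $x\in\mathbb Z_d$. It also takes a helper register $C$ whose dimension $c$ is a multiple of $d$. It applies a random unitary $U$ to $C$, measures, and reduces the outcome modulo $d$ to get $y$. The output is $(U,x+y)$. Let $k$ be the number of values that $U$ takes.

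The lock $\mathcal L'$ has a data register of dimension $r=c^{\lceil2/\delta\rceil}$ and $k$ controls, whose dimension $c'$ is a multiple of $r^2$. It acts as follows.

1. It measures control $b$ after an independent random unitary $U_b$. A fixed map with fibres of equal size turns the outcome into $y_b\in\mathbb Z_r^2$.
2. It applies $W(\kappa)$ to the data, with $\kappa$ uniform in $\mathbb Z_r^2$.
3. It outputs the data, all the $U_b$, and all the sums $\kappa+y_b$.

This channel is covariant, because Weyl operators on the data commute with $W(\kappa)$ up to a phase, and those on the controls are absorbed as before. The protocol of Section III shows that $\mathcal L'\otimes\mathcal S_{k,c'}$ transmits the data perfectly.

Apply the Lemma to $\mathcal L'$ and $\mathcal S_{k,c'}$ with $2n^{-1/3}<\delta/2$, and call the resulting channels $\mathcal H_1,\mathcal H_2$. Our interactions are

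$$\mathcal N_t=\mathcal A\otimes\mathcal H_t,$$

where the helper holds $C$ and the whole input of $\mathcal H_t$.

### The converse bounds

The measurements added by the Lemma act only on the helper's registers. Their outcomes are independent of the message, and conditioning on them only replaces one helper state by another. They can therefore be dropped when bounding $\mathcal C_H(\mathcal N_t)$. The Supplemental Material shows that

$$\mathcal C_H(\mathcal N_1)\le\mathcal C(\mathcal A\otimes\mathcal L')\le\log\Big(1+\frac{d-1}{c-1}\Big)+\log\Big(1+\frac{r^{2k}}{c'-1}\Big).\tag{9}$$

It also shows that, when $\theta=(d-1)/\sqrt{c-1}$ is at most $1/2$,

$$\mathcal C_H(\mathcal N_2)\le\mathcal C_H(\mathcal A\otimes\mathcal S_{k,c'})\le4\theta\log d+2h_2(\theta),\tag{10}$$

where $h_2$ is the binary entropy.

First choose $c$ so large that (10) is at most $\varepsilon$ and the first term of (9) is at most $\varepsilon/2$. This fixes $k$ and $r$. Then choose $c'$ so large that the second term of (9) is at most $\varepsilon/2$.

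### The achievable rate

We have $\mathcal M_p=\mathcal A\otimes(p\mathcal H_1+(1-p)\mathcal H_2)$. For $p\in[\delta,1-\delta]$, (8) gives

$$\mathcal Q(p\mathcal H_1+(1-p)\mathcal H_2)>\tfrac\delta2\log r\ge\log c.$$

Over $l$ uses, the helper prepares $l$ copies of $\Phi^{C\hat C}$ and sends the registers $\hat C$ to Bob through a quantum code with vanishing error. In each use Bob applies $\bar U$ to $\hat C$ and measures it, learning $y$ and hence $x$.

All $d^l$ input strings are thus decoded with vanishing error, so $\mathcal C_H(\mathcal M_p)=\log d$. This proves Theorem 2.

The theorem cannot hold with $\varepsilon=0$. If $\mathcal C_H(\mathcal N_t)=0$, then $\mathcal N_t(\rho\otimes\eta)$ is independent of $\rho$ for every $\eta$. By linearity $\mathcal N_t$ discards $A$. If both interactions do this, so does their mixture.

### An exactly solvable mixture

We now return to the flagged pair of [3,4], with $|A|=d^2$ and $|A'|=d$. Here $\mathcal N_1$ reads a label $(u,v)$ from $A$, applies $W(u,v)$ to $A'$ and gives $A'$ to Bob. The interaction $\mathcal N_2$ discards $A$ and gives $A'$ to Bob unchanged. Elkouss and Strelchuk proved $\mathcal C_H(\mathcal M_p)\ge(2p-\frac32p^2)\log d$ for odd $d$, which shows non-convexity for $0<p<2/3$.

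**Theorem 3.** *For this pair, every $d\ge2$ and every $p\in[0,1]$, with $J$ binomial with parameters $n$ and $p$,*

$$\mathbb E\min\{2J,n\}\log d-1\le\mathcal C_H^{(n)}(\mathcal M_p)\le\mathbb E\min\{2J,n\}\log d.\tag{11}$$

*Hence $\mathcal C_H(\mathcal M_p)=\min\{2p,1\}\log d$ and $\Delta_{\mathcal C_H}(p)=\min\{p,1-p\}\log d$.*

*Proof.* Condition on the set $\Sigma$ of uses in which $\mathcal N_1$ acts, and put $j=|\Sigma|$. Bob's state has dimension $d^n$. It depends on Alice's input only through a system of dimension $d^{2j}$. This gives the upper bound.

For the lower bound, let $\eta$ be pure and let Alice choose independent uniform labels. Each output is pure. The average output is maximally mixed on $\Sigma$, in product with the marginal $\eta_{\Sigma^c}$. The Holevo information is therefore $j\log d+H(\eta_{\Sigma^c})$.

For Haar-random $\eta$, the average purity of the marginal is [16]

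$$\mathbb E\operatorname{tr}\eta_{\Sigma^c}^2=\frac{d^j+d^{n-j}}{d^n+1}\le2d^{-\min\{j,n-j\}}.$$

Since $H(\rho)\ge-\log\operatorname{tr}\rho^2$, Jensen's inequality gives $\mathbb EH(\eta_{\Sigma^c})\ge\min\{j,n-j\}\log d-1$. Averaging over $\Sigma$ shows that a single $\eta$ achieves the lower bound in (11). The capacity follows from the law of large numbers. ∎

The capacity has a concave corner at $p=1/2$, already for $d=2$. At that point (11) also gives the exact speed of regularization: the $n$-use rate falls short of the capacity by $(1+o(1))\log d/\sqrt{2\pi n}$.

## V. Discussion

We have determined how far three capacities can depart from convexity, each under a size constraint. For the private and quantum capacities at fixed Schmidt number, the rarer channel can be almost useless alone and still contribute as much as a noiseless channel. The sender's ignorance of which channel acts imposes no further limit. With a helper and a fixed sender dimension, almost all of the largest possible capacity can come from mixing.

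Three questions remain.

- The channels of Theorem 1(b) have input dimension $d^{10n}$ and a large classical output. If the whole input or output dimension is fixed, the upper bound still holds, but we do not know the best constant.
- For more than two channels, the same converse argument bounds the gap by $(1-\max_tp_t)\log d$. We do not know whether this is tight when every weight is below $1/2$.
- Our constructions do not give a gap for the unassisted classical capacity, since the selector and the routing measurements carry classical information themselves.

## Supplemental Material

### A. Justification of (4)

Write the Kraus operators of $\mathcal N$ as $V_iM_i$. Here $M_i$ maps into a $d$-dimensional system $G$, and $V_i$ is isometric on the range of $M_i$. Then $\mathcal N$ is a post-processing of

$$\rho\mapsto\sum_i|i\rangle\langle i|\otimes M_i\rho M_i^\dagger,$$

so it suffices to treat this channel. Its environment is a copy of $i$. If $B$ and $E$ are the output and environment of $\mathcal N'$, the quantity to bound is $I(X;GB|i)-I(X;E|i)$. Conditioning on $i$ reduces the claim to $\mathcal N=\mathrm{id}_G$.

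For each value of $X$, let $R$ purify $GBE$. Let $Y$ be the outcome of measuring $G$ in a basis. Given $X$ and $Y$, the state of $BER$ is pure, so

$$H(GB|X)-H(B|XY)=H(ER|X)-H(ER|XY)\ge I(Y;E|X).$$

Combining this with $H(GB)\le\log d+H(B)$ gives

$$I(X;GB)-I(X;E)\le\log d+I(XY;B)-I(XY;E).$$

The last two terms come from an input ensemble for $\mathcal N'$ labelled by $XY$, which proves (4) for $\mathcal P$. Both conditioning steps send pure inputs to pure inputs, so the same argument proves it for $\mathcal Q$.

### B. Justification of (7) and (9)

We use the purity method of Smith and Smolin [6]. Suppose that a channel $\mathcal K$ draws and announces a parameter $\lambda$, and then applies a channel $\mathcal K_\lambda$ of output dimension $N$. Define

$$\Omega=N\,\mathbb E_\lambda(\mathcal K_\lambda^\dagger\otimes\mathcal K_\lambda^\dagger)(\mathbb F)=\sum_O\mathbb E_\lambda\,\mathcal K_\lambda^\dagger(O)\otimes\mathcal K_\lambda^\dagger(O)^\dagger.$$

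The sum runs over products of Weyl operators on the output registers. On a classical register only the diagonal ones contribute.

Let $\rho$ be an input to $l$ uses, and let $\sigma$ be the output given the parameters. Then

$$\mathbb EH(\sigma)\ge-\log\mathbb E\operatorname{tr}\sigma^2=l\log N-\log\operatorname{tr}[\Omega^{\otimes l}(\rho\otimes\rho)]\ge l\log N-l\log\|\Omega\|.$$

The parameters are independent of the input, so $\mathcal C(\mathcal K)\le\log\|\Omega\|$. The operator $\Omega$ of a tensor product of channels is the tensor product of their operators.

**The lock $\mathcal L_d$.** Take $\lambda=(V,U_1,U_2)$ and $O=W(u,v)\otimes Z^{a_1}\otimes Z^{a_2}$. The key contributes the phase $\omega^{\kappa(a_1+a_2-u)}$. Averaging over it makes $\mathcal K_\lambda^\dagger(O)$ vanish unless $a_1+a_2=u$, in which case

$$\mathcal K_\lambda^\dagger(O)=V^\dagger W(u,v)V\otimes U_1^\dagger Z^{a_1}U_1\otimes U_2^\dagger Z^{a_2}U_2.$$

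By (2), each non-identity factor contributes $g=1/(d-1)$ to the norm of the corresponding term of $\Omega$. The norms of the terms with $u=0$ sum to

$$[1+(d-1)g]\,[1+(d-1)g^2]=2(1+g).$$

Those with $u\ne0$ sum to

$$d(d-1)g\,[2g+(d-2)g^2]=(1+g)(3-g).$$

Thus $\|\Omega\|\le(1+g)(5-g)\le8$, because $g\le1$. This proves (7).

**The mask $\mathcal A$.** Put $O_a=\sum_{j=0}^{c-1}\omega^{aj}|j\rangle\langle j|$ for $a\in\mathbb Z_d$. This unitary is traceless for $a\neq0$, since $d$ divides $c$. The output operator $Z^a$ pulls back to $Z^a\otimes U^\dagger O_aU$. By (2), $\|\Omega\|\le1+(d-1)/(c-1)$.

**The lock $\mathcal L'$.** The diagonal operators on the $k$ announced sums are $k$-tuples of characters of $\mathbb Z_r^2$. For each tuple, exactly one Weyl operator on the data survives the average over $\kappa$. For the trivial tuple it is the identity.

Each of the other $r^{2k}-1$ tuples places a traceless unitary on at least one control. By (2), its term has norm at most $1/(c'-1)$. Hence $\|\Omega\|\le1+r^{2k}/(c'-1)$, and (9) follows.

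### C. Justification of (10)

Consider $l$ uses of $\mathcal A\otimes\mathcal S_{k,c'}$, with any helper state and any ensemble for Alice. Let $S$ be the total output of the selectors, and let $\mathbf x,\mathbf y,\mathbf U$ be the strings generated by the masks. Since $(X,\mathbf x)$ is independent of $(\mathbf y,\mathbf U,S)$,

$$I(X;\mathbf x+\mathbf y,\mathbf U,S)\le l\log d-H(\mathbf y|\mathbf US)=\sum_{i=1}^l\big[\log d-H(y_i|U_iT_i)\big],\tag{12}$$

where $T_i=(S,\,y_1,\dots,y_{i-1},\,(U_j)_{j\ne i})$.

Fix $i$ and drop the index. Let $\rho^{CT}$ be the state of the $i$-th mask register and $T$ before $U$ is applied. It does not depend on $U$.

This state extends to $k$ copies of $T$, each with the same joint state with $C$. To build the extension, in every use of the selector give copy $j$ the index $b+j \bmod k$ and the register with that index. Give all copies the classical variables in $T$.

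Following the argument of Terhal, Doherty and Schwab [17], assign a different copy to each of the $k$ values of $U$. For $a\in\mathbb Z_d$ put

$$\rho_{a,U}=\operatorname{tr}_C[U^\dagger O_aU\rho].$$

Fix $a\ne0$ and choose unitaries $\Gamma_U$ on $T$ with $\operatorname{tr}[\Gamma_U\rho_{a,U}]=\|\rho_{a,U}\|_1$. Measure every $\Gamma_U$ on its own copy. This gives eigenvalues $\gamma=(\gamma_U)_U$ of modulus one and leaves $C$ in a state $\sigma_\gamma$. By Cauchy–Schwarz and (2),

$$\mathbb E_U\|\rho_{a,U}\|_1=\mathbb E_\gamma\mathbb E_U\,\gamma_U\operatorname{tr}[U^\dagger O_aU\sigma_\gamma]\le\max_\sigma\Big(\mathbb E_U\big|\operatorname{tr}[U^\dagger O_aU\sigma]\big|^2\Big)^{1/2}\le\frac1{\sqrt{c-1}}.$$

Given $U$, the joint state of $y$ and $T$ is $\frac1d\sum_aZ^{-a}\otimes\rho_{a,U}$. Its $a=0$ term describes a uniform $y$ independent of $T$. The state of $yUT$ therefore differs by at most $\theta=(d-1)/\sqrt{c-1}$ in trace norm from a state with $H(y|UT)=\log d$.

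The Alicki–Fannes inequality [18] says that if two states differ by at most $\theta\le1/2$ in trace norm, their conditional entropies of a $d$-dimensional system differ by at most $4\theta\log d+2h_2(\theta)$. This holds whatever the dimension of the conditioning system. It bounds every term of (12), which proves (10).

## References

[1] G. Smith and J. Yard, Science **321**, 1812 (2008).

[2] F. G. S. L. Brandão, J. Oppenheim and S. Strelchuk, Phys. Rev. Lett. **108**, 040501 (2012).

[3] D. Elkouss and S. Strelchuk, *Non-convexity of private capacity and classical environment-assisted capacity of a quantum channel*, arXiv:1604.07974.

[4] S. Karumanchi, S. Mancini, A. Winter and D. Yang, *Classical capacities of quantum channels with environment assistance*, arXiv:1602.02036.

[5] K. Li, A. Winter, X. Zou and G. Guo, Phys. Rev. Lett. **103**, 120501 (2009).

[6] G. Smith and J. A. Smolin, Phys. Rev. Lett. **103**, 120503 (2009).

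[7] C. Zhu and X. Wang, *Private communication via zero-private-capacity quantum channels*, arXiv:2609.10520.

[8] Uthirakalyani G, P. Halder and D. Elkouss, *Private communication from Pauli channels with no privacy*, arXiv:2609.20133.

[9] D. Chruściński and A. Kossakowski, Open Syst. Inf. Dyn. **13**, 17 (2006).

[10] A. Winter and D. Yang, *Potential capacities of quantum channels*, arXiv:1505.00907.

[11] M. M. Wolf and D. Pérez-García, Phys. Rev. A **75**, 012303 (2007).

[12] C. H. Bennett, I. Devetak, P. W. Shor and J. A. Smolin, Phys. Rev. Lett. **96**, 150502 (2006).

[13] H. Buhrman, S. Fehr, C. Schaffner and F. Speelman, *The garden-hose model*, Proc. ITCS (2013).

[14] I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).

[15] C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997).

[16] E. Lubkin, J. Math. Phys. **19**, 1028 (1978).

[17] B. M. Terhal, A. C. Doherty and D. Schwab, Phys. Rev. Lett. **90**, 157903 (2003).

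[18] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).
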